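\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,array,natbib}
\usepackage{thmtools,thm-restate}
\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{proposition}
\declaretheorem{assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bY}{\mathbf{Y}}

\title{A Short Proof of the Sharp Bounds on\\ Joint Expectations over Potential Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given the marginal laws of two potential outcomes, the expectation of a bounded supermodular function of the pair is largest when they are comonotonic and smallest when they are countercomonotonic. This is the bounding theorem of Kawakami and Tian, a form of the classical Lorentz inequality. We give a short, self-contained proof for all bounded measurable supermodular functions and all marginals. We raise each outcome to at least its $t$-quantile and show that the gap to the comonotonic value is monotone in $t$. The proof uses two pointwise inequalities and a telescoping sum, and requires no continuity.
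\end{abstract}

\section{Introduction}

Many measures of effect heterogeneity have the form $\E[g(Y_1,Y_0)]$, where $Y_1$ and $Y_0$ are the potential outcomes (POs) under treatment and control. An experiment determines the law of each PO, but in general not their joint law. \citet{KT} show that comonotonicity or countercomonotonicity identifies this expectation (their Theorem~1). Their main theorem (their Theorem~3) states that, without either assumption, the two identified values are sharp bounds whenever $g$ is bounded and supermodular or submodular. Their bounds on the moments of individual causal effects all rest on it.

For continuous or right-continuous $g$, the inequality goes back to \citet{Lorentz}, \citet{CSS} and \citet{Tchen}. The theorem, however, asks only that $g$ be measurable, and the values of $g$ at its jumps matter when the outcomes have atoms. This generality can be reached by reduction to the continuous case \citep{BH}, or through optimality criteria for transport plans \citep{BGMS,Beiglboeck}. Both routes need auxiliary theorems.

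In this paper, we prove the theorem directly. We put a floor under each outcome at its $t$-quantile, and compare the given pair with the comonotonic pair as the floor rises. Near $t=0$ the floor does almost nothing. Near $t=1$ both pairs equal the floor with high probability, so the gap between their expectations vanishes. In between, supermodularity makes the gap nondecreasing. Hence it was nonpositive at the start. Table~\ref{tab} lists what each proof uses.

\begin{table}[tb]
\centering
\caption{Proofs of the bounds for bounded supermodular $g$, and their tools.}
\label{tab}
\small
\begin{tabular}{l|l>{\raggedright\arraybackslash}p{6.6cm}}
\hline
Research & Regularity of $g$ & Tools\\
\hline\hline
\citet{Lorentz} & Continuous & Finite rearrangements, approximation by step functions\\
\citet{CSS} & Right-continuous & Stieltjes measure of $g$, Fubini's theorem, Fr\'echet--Hoeffding bounds\\
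\hline
\citet{BH} & Borel & The continuous case, a Sklar-type factorization of $g$\\
\citet{BGMS} & Borel & Cyclical monotonicity, measurable dual potentials\\
\citet{Beiglboeck} & Borel & Cyclical monotonicity, disintegration, a stationary Markov chain\\
\hline
This paper & Borel & Two pointwise inequalities, a telescoping sum\\
\hline
\end{tabular}
\end{table}

The bounds themselves are known. Our contributions concern their proof:
\begin{itemize}
\item We prove the bounding theorem at full strength, including sharpness, with one argument for discrete, continuous and mixed outcomes. No earlier inequality or duality theorem is invoked.
\item We show that the same argument gives the comonotonic bound for any finite number of treatment levels.
\end{itemize}
All proofs are given in full in the appendices.

\section{Notation and Background}

We write $\I(\cdot)$ for an indicator, and $\vee$ for the maximum, taken coordinatewise for vectors. Vectors are also ordered coordinatewise. Throughout, $V$ is uniform on $(0,1)$. For a cumulative distribution function (CDF) $F$ and $0<v<1$, put $F^{-1}(v)=\inf\{y:F(y)\ge v\}$. Since $F^{-1}(v)\le y$ exactly when $v\le F(y)$, the variable $F^{-1}(V)$ has CDF $F$.

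\medskip\noindent{\bf Comonotonicity and countercomonotonicity.}
Suppose a pair can be written as $(\alpha(V),\beta(V))$ for some uniform $V$. It is \emph{comonotonic} if $\alpha$ and $\beta$ are nondecreasing, and \emph{countercomonotonic} if one is nondecreasing and the other nonincreasing.

\medskip\noindent{\bf Potential outcomes.}
In a structural causal model (SCM) with $X:=f_X(U_X)\in\{0,1\}$ and $Y:=f_Y(X,U_Y)$, the POs are $Y_x=f_Y(x,U_Y)$. They take values in a Borel set $\Omega_Y\subseteq\mathbb{R}$ and have arbitrary CDFs $F_{Y_x}$. We write $\bY=(Y_1,Y_0)$. The function $g:\Omega_Y^2\to\mathbb{R}$ is always Borel measurable.

\section{Identification of Joint Expectations over POs}

We first describe the two extreme joint laws. Put
\begin{align*}
F^U(y_1,y_0)&=\min\{F_{Y_1}(y_1),F_{Y_0}(y_0)\}, &
\bY^U&=\big(F_{Y_1}^{-1}(V),F_{Y_0}^{-1}(V)\big),\\
F^L(y_1,y_0)&=\max\{F_{Y_1}(y_1)+F_{Y_0}(y_0)-1,0\}, &
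\bY^L&=\big(F_{Y_1}^{-1}(V),F_{Y_0}^{-1}(1-V)\big).
\end{align*}
The following fact is standard \citep{Nelsen}.

\begin{restatable}{proposition}{PropId}\label{prop:id}
A pair with marginals $F_{Y_1}$ and $F_{Y_0}$ has joint CDF $F^U$ if it is comonotonic, and $F^L$ if it is countercomonotonic.
\end{restatable}

\noindent In particular, whenever the integrals exist,
\begin{equation}\label{eq:values}
\E^U[g]:=\int g\,dF^U=\E[g(\bY^U)],\qquad \E^L[g]:=\int g\,dF^L=\E[g(\bY^L)].
\end{equation}
Applied to $\bY$ itself, the proposition is the identification theorem of \citet{KT}: $\E[g(\bY)]$ equals $\E^U[g]$ for comonotonic POs and $\E^L[g]$ for countercomonotonic POs.

\section{Bounding Joint Expectations over POs}

We now leave the dependence between the POs unrestricted and place a condition on $g$.

\begin{assumption}[Supermodularity of $g$]\label{super}
The function $g$ is bounded, and whenever $y_1\le y_1'$ and $y_0\le y_0'$,
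\begin{equation}\label{eq:sm}
g(y_1',y_0')+g(y_1,y_0)\ \ge\ g(y_1',y_0)+g(y_1,y_0').
\end{equation}
\end{assumption}
\noindent In words, the gain from raising one argument is a nondecreasing function of the other.

\begin{assumption}[Submodularity of $g$]\label{sub}
The function $-g$ satisfies Assumption~\ref{super}.
\end{assumption}

All the work lies in the following lemma.

\begin{restatable}{lemma}{LemFloor}\label{lem:floor}
Let $\bY=(Y_1,Y_0)$ take values in a product $\Omega$ of two Borel subsets of $\mathbb{R}$, and let $g$ be a Borel function satisfying Assumption~\ref{super} on $\Omega$. Let $\bY^*=q(V)$ have the same marginals as $\bY$, where $q=(q_1,q_0):(0,1)\to\mathbb{R}^2$ is nondecreasing. Then the gap
\[
D(t)=\E[g(\bY\vee q(t))]-\E[g(\bY^*\vee q(t))]
\]
is nondecreasing on $T=\{t:q(t)\in\Omega\}$, and $\E[g(\bY)]\le\E[g(\bY^*)]$.
\end{restatable}

\noindent The reason is as follows. Subtracting functions of one variable does not change $D$, so we may take $g$ to be nondecreasing above the floor. Now lift the floor from $q(s)$ to $q(t)$, and let $\delta=g(q(t))-g(q(s))$. The given pair gains at least $s\delta$ in expectation, because each of its coordinates sits on the old floor with probability at least $s$. The comonotonic pair gains at most $t\delta$, because it moves only if $V<t$. So $D$ falls by at most $(t-s)\delta$. This is a product of two increments, and its sum over a fine partition is negligible even if $g$ jumps.

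The bounding theorem \citep[Theorem~3]{KT} follows by changes of sign.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
For every SCM whose POs have marginals $F_{Y_1}$ and $F_{Y_0}$:

\smallskip\noindent (A). Assumption~\ref{super} implies $\E^L[g]\le\E[g(Y_1,Y_0)]\le\E^U[g]$.

\smallskip\noindent (B). Assumption~\ref{sub} implies $\E^U[g]\le\E[g(Y_1,Y_0)]\le\E^L[g]$.

\smallskip\noindent In each case, both bounds and all values between them are attained by SCMs with these marginals.
\end{restatable}

\subsection{Comparison with previous proofs}

\noindent{\bf Integral representation and grids.}
For right-continuous $g$, \citet{CSS} express the difference of two expectations as the integral of the difference of the joint CDFs against a measure generated by $g$. That proof is short once the measure is constructed, and it compares any two laws with the same marginals and ordered CDFs. It does not cover a function such as $g(y_1,y_0)=\operatorname{sign}(y_1)\operatorname{sign}(y_0)$, which satisfies Assumption~\ref{super}.

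\citet{KT} use a grid version of this representation and pass to the limit. Their approximants evaluate $g$ at grid points strictly below the argument, so they need not converge to a discontinuous $g$. In the example they equal $1$ at the origin, where $g$ is $0$. An additional argument is therefore needed when the outcomes have an atom there. \citet{BH} remove continuity from the Lorentz inequality by factoring the integrand into a Lipschitz function and monotone changes of variables, and then applying the continuous case. Our proof neither represents nor approximates $g$.

\medskip\noindent{\bf Optimal transport.}
The shortest earlier route that we know to the full statement has two parts. First, an induction gives the finite rearrangement inequality, which shows that the comonotonic law is cyclically monotone. Second, cyclical monotonicity implies optimality for finite Borel costs. \citet{BGMS} prove this with dual potentials. \citet{Beiglboeck} gives a short proof with a stationary Markov chain and the ergodic theorem; see also \citet{ELN}. For bounded costs the ergodic theorem can be avoided, but one still disintegrates the two laws and builds the chain. These results hold for far more general costs. Lemma~\ref{lem:floor} needs neither part: it uses only linearity and monotonicity of expectation and the union bound.

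\medskip\noindent{\bf Borrowed ideas.}
Making a supermodular function monotone by subtracting functions of one variable is a standard device. Raising one coordinate at a time along a chain is the idea behind the greedy rules of \citet{Hoffman} and \citet{Edmonds}, which are the closest relatives of our two pointwise inequalities. \citet{Bach} develops the greedy argument on finite domains, but uses optimal transport on continuous ones. Truncation appears in \citet{BH} and \citet{CW} as a reduction to a case already known. To our knowledge, the new step is to move the truncation level along the quantile curve, so that truncation proves the inequality itself.

\section{Conclusion}

The sharp bounds on $\E[g(Y_1,Y_0)]$ (Theorem~\ref{thm:main}) follow from the monotonicity of one function of one variable (Lemma~\ref{lem:floor}). Atoms of the outcomes, unbounded supports and jumps of $g$ require no separate cases. The comonotonic bound extends to more treatment levels with the same proof (Proposition~\ref{prop:multi}). Like the original theorem, our statements assume that $g$ is bounded. For three or more outcomes, this cannot be weakened to finiteness of the two expectations \citep[Example~1]{CW}.

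\appendix

\section{Proofs}

\PropId*

\begin{proof}
Write the pair as $(\alpha(V),\beta(V))$. The sets $\{v:\alpha(v)\le y_1\}$ and $\{v:\beta(v)\le y_0\}$ are intervals of lengths $F_{Y_1}(y_1)$ and $F_{Y_0}(y_0)$. They lie at the same end of $(0,1)$ in the comonotonic case, and at opposite ends in the countercomonotonic case. Their intersection therefore has length $F^U(y_1,y_0)$ or $F^L(y_1,y_0)$, respectively.
\end{proof}

\LemFloor*

\begin{proof}
All levels below are taken in $T$, which is dense in $(0,1)$ because $V\in T$ almost surely. Since $Y_x$ has the law of $q_x(V)$,
\begin{equation}\label{eq:quant}
\PP(Y_x\le q_x(t))\ge t,\qquad \PP(Y_x\ge q_x(t))\ge 1-t.
\end{equation}

\noindent\emph{(i) The two ends.}
By \eqref{eq:quant}, $\bY\vee q(t)$ differs from $\bY$ with probability at most $2t$, and from $q(t)$ with probability at most $2(1-t)$. The same holds for $\bY^*$. As $g$ is bounded, $D(t)\to\E[g(\bY)]-\E[g(\bY^*)]$ as $t\to0$, and $D(t)\to0$ as $t\to1$. It remains to show $D(r)\le D(r')$ for fixed $r<r'$.

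\medskip\noindent\emph{(ii) Making $g$ monotone.}
Replace $g(y_1,y_0)$ by $g(y_1,y_0)-g(y_1,q_0(r))-g(q_1(r),y_0)$. This preserves Assumption~\ref{super}. It also preserves $D$, since $\bY\vee q(t)$ and $\bY^*\vee q(t)$ have the same marginals. By \eqref{eq:sm}, the new $g$ is nondecreasing in each argument on $\{y\in\Omega:y\ge q(r)\}$. In particular, $h(t)=g(q(t))$ is nondecreasing for $t\ge r$.

\medskip\noindent\emph{(iii) Lifting the floor.}
Let $r\le s<t$, and write $q(s)=(a,b)$ and $q(t)=(a',b')$. Then
\begin{align*}
g(Y_1\vee a',Y_0\vee b)-g(Y_1\vee a,Y_0\vee b)&\ \ge\ \I(Y_1\le a)\,\{g(a',b)-g(a,b)\},\\
g(Y_1\vee a',Y_0\vee b')-g(Y_1\vee a',Y_0\vee b)&\ \ge\ \I(Y_0\le b)\,\{g(a',b')-g(a',b)\}.
\end{align*}
Each line holds by \eqref{eq:sm} when its indicator is $1$, and by monotonicity when it is $0$. The terms in braces are nonnegative and sum to $h(t)-h(s)$. Both indicators have mean at least $s$, by \eqref{eq:quant}. Adding the lines and taking expectations gives
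\[
\E[g(\bY\vee q(t))-g(\bY\vee q(s))]\ \ge\ s\,\{h(t)-h(s)\}.
\]
For the comonotonic pair,
\[
g(\bY^*\vee q(t))-g(\bY^*\vee q(s))=h(V\vee t)-h(V\vee s)\ \le\ \I(V<t)\,\{h(t)-h(s)\}.
\]
Taking expectations and subtracting, we obtain
\begin{equation}\label{eq:step}
D(s)-D(t)\ \le\ (t-s)\,\{h(t)-h(s)\}.
\end{equation}
Summing \eqref{eq:step} over a partition of $[r,r']$ of mesh at most $\varepsilon$ gives $D(r)-D(r')\le\varepsilon\{h(r')-h(r)\}$. Let $\varepsilon\to0$.
\end{proof}

\ThmMain*

\begin{proof}
By \eqref{eq:values}, the upper bound in (A) is Lemma~\ref{lem:floor} with $\bY^*=\bY^U$. For the lower bound, apply the lemma to the pair $(Y_1,-Y_0)$, the nondecreasing map $q(v)=(F_{Y_1}^{-1}(v),-F_{Y_0}^{-1}(1-v))$, and the supermodular function $(y,z)\mapsto-g(y,-z)$. This gives $-\E[g(\bY)]\le-\E[g(\bY^L)]$. Statement (B) is (A) for $-g$.

For sharpness, fix $\lambda\in[0,1]$. Let $U_Y$ be a pair with joint CDF $\lambda F^U+(1-\lambda)F^L$, and set $f_Y(x,(z_1,z_0))=z_x$. The POs of this SCM have the prescribed marginals, and their joint expectation is $\lambda\E^U[g]+(1-\lambda)\E^L[g]$.
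\end{proof}

\section{Additional Bound for Several Treatment Levels}

The same argument proves the multivariate Lorentz inequality for bounded Borel functions \citep[cf.][]{Tchen,BH}.

\begin{proposition}\label{prop:multi}
Let $\bY=(Y_1,\dots,Y_K)$ take values in $\Omega_Y^K$, and put $q=(F_{Y_1}^{-1},\dots,F_{Y_K}^{-1})$. Let $g:\Omega_Y^K\to\mathbb{R}$ be bounded and Borel, and satisfy \eqref{eq:sm} in each pair of arguments when the others are fixed. Then $\E[g(\bY)]\le\E[g(q(V))]$.
\end{proposition}

\begin{proof}
Follow the proof of Lemma~\ref{lem:floor}. In (i), the factor $2$ becomes $K$. By \eqref{eq:sm}, the gain from raising one argument of $g$ is nondecreasing in all the others. So in (ii), subtracting
\[
\sum_{i=1}^K g\big(q_1(r),\dots,q_{i-1}(r),y_i,q_{i+1}(r),\dots,q_K(r)\big)
\]
makes $g$ nondecreasing above $q(r)$ and preserves $D$. In (iii), put $z^i=(q_1(t),\dots,q_i(t),q_{i+1}(s),\dots,q_K(s))$, so that $z^0=q(s)$ and $z^K=q(t)$. The same two cases give
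\[
g(\bY\vee z^i)-g(\bY\vee z^{i-1})\ \ge\ \I(Y_i\le q_i(s))\,\{g(z^i)-g(z^{i-1})\},\qquad i=1,\dots,K.
\]
The terms in braces are nonnegative and sum to $h(t)-h(s)$, and each indicator has mean at least $s$. The bound for $\bY^*=q(V)$ is unchanged, so \eqref{eq:step} and the conclusion follow as before.
\end{proof}

\end{document}
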